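\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\title{Tight Bounds for Stochastic Appointment Sequencing\\ with $d$ Continuous Statistics per Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ jobs with independent random durations are to be given appointments on one server, with a penalty on idle time and delay. Jafarnia-Jahromi and Jain showed that sorting by a single index cannot always produce the best sequence. We determine how much can be gained from several indices. A $d$-index policy records $d$ continuous statistics of each duration, such as moments or quantiles, and computes a sequence from the $nd$ numbers by an arbitrary, possibly randomized, rule. Appointment times are then set optimally. For every fixed $d$ and fixed unit costs, the best worst-case ratio to the optimal cost is $\Theta(n^{2/(7d-1)})$ for the $l_1$-type objective and $\Theta(n^{3/(11d-2)})$ for the $l_2$-type objective. The worst case is over all durations with finite mean and finite variance, respectively. The lower bound uses the Borsuk--Ulam theorem, and a greedy policy matches it. A bounded ratio is attainable if and only if $d=\Omega(\log n)$. For the $l_1$-type objective, no finite $d$ gives exact optimality even with three jobs.
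\end{abstract}

\section{Introduction}

The order of a day's surgeries or clinic visits is often chosen from a short summary of each case, for instance the mean and variance of its duration. This paper asks how long the summary must be for the order to be good.

\medskip
\noindent\textit{Problem Statement:} One server handles $n$ jobs with independent random durations. No job may start before its appointment, and both idle time and delay are penalized. The planner chooses the sequence after seeing only $d$ real numbers per job. She may decide which statistics these are, provided they are continuous, and she may use them in any way. The appointment times for her sequence are then optimized using the full distributions. We compare her expected cost with that of the best sequence.

\medskip
The classical rules take $d=1$ and sort, either by variance \cite{We90} or by the newsvendor index \cite{Ma18}. Jafarnia-Jahromi and Jain \cite{JJ} proved that no sorting rule is optimal for the $l_1$-type or the $l_2$-type objective. They show that two-job instances leave a single candidate index, and they give three-job instances on which that candidate loses a few percent. The argument does not extend to a policy that looks at two statistics together, because there is then no single candidate. This leads to the question we answer: \textit{How close to optimal can a sequence be if it is computed from $d$ statistics per job?}

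We consider penalties within constant factors of $|t|^p$, where $p\ge1$, and durations with finite $p$th moment. Constants depend only on the penalty. Our results are as follows.
\begin{itemize}
\item For the $l_1$-type objective, no finite list of continuous statistics determines an optimal sequence of three jobs (Theorem \ref{thm:three}).
\item The best worst-case ratio with $d$ continuous statistics lies between $c\,n^{\gamma}$ and $C d\,n^{\gamma}$, where
\[
\gamma=\frac{p+1}{(4p+3)d-p}
\]
(Theorem \ref{thm:main}). Thus two, three and four statistics give ratios of order $n^{2/13}$, $n^{1/10}$ and $n^{2/27}$ for the $l_1$-type objective. For the $l_2$-type objective they give $n^{3/20}$, $n^{3/31}$ and $n^{1/14}$. The lower bound allows randomized rules, and each hard instance has only two non-constant job types.
\item A ratio that stays bounded as $n$ grows is attainable if and only if $d=\Omega(\log n)$ (Theorem \ref{thm:log}). The rule used for this result is not claimed to be efficient.
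\end{itemize}

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:form} defines the model. Section \ref{sec:seq} treats three jobs and gives bounds on the cost of a sequence. Section \ref{sec:ratio} uses the bounds to find the best ratio, and Section \ref{sec:conc} concludes.

\section{Literature Review}\label{sec:lit}

\paragraph{Sequencing.}
Weiss \cite{We90} showed that the job of smaller variance should go first when there are two exponential or two uniform jobs. Kong et al.\ \cite{Ko16} gave larger instances on which ordering by variance fails. The newsvendor index was proposed in \cite{Ma18}.

The closest work to ours is \cite{JJ}. Besides non-indexability, it proves bounds on the cost of a sequence, and these imply that its candidate index has ratio $O(n)$. De Kemp, Mandjes and Olver \cite{KMO} studied the approximation ratio of the variance rule. They bound it by constants under ordering and further assumptions on the distributions, and they show that without assumptions it is unbounded already for two jobs. Their example concerns that one rule.

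Mak, Rong and Zhang \cite{MRZ} show that ordering by variance is optimal, under mild conditions, in a minimax model with given means and variances. Their benchmark is the worst joint distribution with these moments, while ours is the optimum for the true, independent durations. We know of no earlier lower bound for appointment sequencing that covers every choice of $d\ge2$ statistics.

\paragraph{Limited information.}
Eberle et al.\ \cite{EFMM} proved a lower bound for all scalar index policies in a different problem, total completion time on parallel machines. Cristi, Russo and Zhang \cite{CRZ} show that even all the moments can be uninformative in newsvendor and pricing problems. Megow, Stein and Verschae \cite{MSV} compare moments, quantiles and other summaries for binary search, and suggest such a study for scheduling.

\paragraph{Techniques.}
Using the Borsuk--Ulam theorem against an arbitrary continuous encoding is the method of nonlinear widths \cite{DHM}. Our index is a variant of the $K$-functional of interpolation theory \cite{BL}. Lemma \ref{lem:upper} adapts Kingman's drift argument \cite{Ki62}, and Lemma \ref{lem:lower} uses the covering argument behind the one-sided maximal inequality. Comparing durations through the relative error of their upper tails, as we do in Theorem \ref{thm:log}, also appears in \cite{MNPZ}.

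\section{Problem Formulation}\label{sec:form}

We use the model of \cite{JJ}. Fix $p\ge1$ and let $\mathscr X_p$ be the set of nonnegative random variables with finite $p$th moment. An instance is a vector $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, of independent elements of $\mathscr X_p$. If the jobs are served in this order with appointment times $0=s_1\le s_2\le\dots\le s_n$, they finish at times
\[
E_1=X_1,\qquad E_i=\max(E_{i-1},s_i)+X_i .
\]
The cost of the sequence and the optimal cost are
\[
V(\mathbf X)=\inf_{\mathbf s}\sum_{i=2}^n\E\,g(E_{i-1}-s_i),\qquad
V^*(\mathbf X)=\min_\sigma V(\sigma\cdot\mathbf X),
\]
where $\sigma\cdot\mathbf X=(X_{\sigma(1)},\dots,X_{\sigma(n)})$. The \emph{depth} of a job is the number of jobs served after it. Position $i$ has depth $r_i=n-i$, and the job of depth $0$ does not affect the cost.

\begin{assum}\label{as:g}
The penalty $g$ is continuous, and $c_1|t|^p\le g(t)\le c_2|t|^p$ for some $c_1,c_2>0$ and all $t$.
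\end{assum}

This assumption is in force throughout. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $p,c_1,c_2$, and $x\asymp y$ if $x\lesssim y\lesssim x$. These constants never depend on $n$ or $d$.

\begin{exmp}
The $l_1$-type objective has $g(t)=\beta t^++\alpha(-t)^+$ with $\alpha,\beta>0$, and $p=1$. The $l_2$-type objective has $g(t)=t^2$ and $p=2$.
\end{exmp}

\begin{defn}\label{def:index}
A \emph{$d$-index} is a map $I:\mathscr X_p\to\mathbb R^d$ that depends only on the distribution and is continuous in the following sense. If $X$ takes values $x_0<\dots<x_m$, $m\ge1$, with fixed positive probabilities, then $I(X)$ is a continuous function of $(x_0,\dots,x_m)$.
\end{defn}

Quantiles, tail expectations and the newsvendor index are continuous in this sense. So are all moments. High moments may be infinite on $\mathscr X_p$, but our lower bounds use only finitely supported durations and therefore cover them too. Some regularity has to be required, because one unrestricted real number can encode a whole distribution.

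\begin{defn}
A \emph{$d$-index policy} consists of a $d$-index $I$ and a rule that maps $(I(X_1),\dots,I(X_n))$ to a possibly random permutation $\sigma$. Both may depend on $n$ and $g$. The policy has \emph{ratio} $\rho$ if $\E_\sigma V(\sigma\cdot\mathbf X)\le\rho\,V^*(\mathbf X)$ for every instance with $n$ jobs. We denote by $\rho(n,d)$ the infimum of the ratios of $d$-index policies.
\end{defn}

\section{Sequencing Problem}\label{sec:seq}

\subsection{Non-indexability in every dimension}

In this subsection the objective is of $l_1$-type and $n=3$. For $\kappa>0$ let
\[
\nu_\kappa(X)=\min_x\E[\alpha(x-X)^++\kappa(X-x)^+],
\]
so that $\nu_\beta$ is the newsvendor index. We write $V(X_1,X_2,\cdot)$ because the last job is irrelevant. Conditioning on the delay of the second job gives the bound
\begin{equation}\label{eq:jj}
V(X_1,X_2,\cdot)\ge\nu_\beta(X_1)+\nu_\beta(X_2)
\end{equation}
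of \cite{JJ}. The next example shows that a whole interval of values of $\kappa$ matters for sequencing.

\begin{exmp}\label{ex:probe}
Let $0\le X\le1$ and $\kappa\in(\beta,2\beta)$. Let $U$ equal $1$ with probability $\pi=(\alpha+\kappa-\beta)/(\alpha+\beta)$ and $0$ otherwise. We claim that
\begin{equation}\label{eq:probe}
V(U,X,\cdot)=(1-\pi)\alpha+\nu_\beta(X),\qquad
V(X,U,\cdot)=(1-\pi)\alpha+\nu_\kappa(X).
\end{equation}
Since $\pi>\alpha/(\alpha+\beta)$, we have $\nu_\beta(U)=(1-\pi)\alpha$. The first identity follows from \eqref{eq:jj} and the choice $s_2=1$.

For the second, put $s_2=x$, $s_3=x+1+y$ and $W=(X-x)^+$. Using $g(t)\ge-\alpha t$ on the event $U=0$, we get
\[
\E\,g(W+U-1-y)\ge(1-\pi)\alpha+\E[\alpha(y-W)^++(\kappa-\beta)(W-y)^+].
\]
The right side decreases if a negative $y$ is replaced by $0$, so assume $y\ge0$. Then
\[
(x-X)^++(y-W)^+=(x+y-X)^+,\qquad W\ge(W-y)^+=(X-x-y)^+ .
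\]
Adding $\E\,g(X-x)$ therefore gives a total of at least $(1-\pi)\alpha+\nu_\kappa(X)$. Equality holds when $y=0$ and $x$ attains $\nu_\kappa(X)$, because $W\le1$.
\end{exmp}

\begin{thm}\label{thm:three}
Consider the $l_1$-type objective with any $\alpha,\beta>0$. For every $d$ and every $d$-index $I$ there are finitely supported durations $X,X',U',B$ such that $I(X)=I(X')$, while $(X,U',B)$ and $(X',U',B)$ have unique and different optimal permutations. Hence no $d$-index policy is optimal for three jobs.
\end{thm}

\begin{proof}
Fix numbers
\[
\frac{\beta}{\alpha+\beta}=u_{-1}<u_0<\dots<u_d<\frac{2\beta}{\alpha+2\beta}.
\]
Consider durations with values $0=x_0<x_1<\dots<x_{d+1}<1$ and $\Prb(X\le x_j)=u_j$ for $0\le j\le d$. They are parametrized by an open subset of $\mathbb R^{d+1}$. Theorem \ref{thm:bu}, applied to a small cube in this set, gives two different such durations with $I(X)=I(X')$.

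Put $\Delta_\kappa=\nu_\kappa-\nu_\beta\ge0$. If $u_{j-1}<\kappa/(\alpha+\kappa)<u_j$, the minimum defining $\nu_\kappa(X)$ is attained at $x_j$, so
\[
\frac{\partial\Delta_\kappa(X)}{\partial\kappa}=\E(X-x_j)^+=\sum_{l=j}^d(1-u_l)(x_{l+1}-x_l).
\]
These $d+1$ slopes determine $x_1,\dots,x_{d+1}$. Hence $\Delta_\kappa(X)\ne\Delta_\kappa(X')$ for some $\kappa\in(\beta,2\beta)$. Choose $a>0$ with $\beta a$ strictly between the two values.

Take $U$ from Example \ref{ex:probe} and let $U'=U+T$. Here $T$ is independent of everything else, and equals $a/\epsilon$ with probability $\epsilon$ and $0$ otherwise. As $\epsilon\to0$, the effect of $T$ on the cost of a schedule tends to $2\beta a$ if $U'$ is first, and to $\beta a$ if it is second. The convergence is uniform on bounded sets of schedules. Optimal schedules stay bounded, since the cost with $U'$ is at least $1-\epsilon$ times the cost with $U$, which is coercive. By \eqref{eq:probe},
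\[
V(X,U',\cdot)-V(U',X,\cdot)\longrightarrow\Delta_\kappa(X)-\beta a,
\]
and likewise for $X'$. For small $\epsilon$ the two differences have opposite signs.

Finally, take a two-point duration $B$ with $\nu_\beta(B)$ larger than all four costs. By \eqref{eq:jj}, $B$ is last in every optimal sequence. A policy receives the same input on the two instances, so it is suboptimal on at least one.
\end{proof}

\begin{rem}
The theorem fails for the $l_2$-type objective. There
\[
V(X_1,X_2,\cdot)=\min_{x\ge0}\{\E(X_1-x)^2+\operatorname{Var}((X_1-x)^+)\}+\operatorname{Var}(X_2),
\]
so two statistics suffice for three jobs. Theorem \ref{thm:main} shows that no fixed number suffices for all $n$.
\end{rem}

\subsection{Bounds on the cost of a sequence}

We now replace $V$ by a simpler quantity of the same order. The four lemmas of this subsection are proved in Appendix \ref{app:proofs}.

Let $\mathbf Z=(Z_1,\dots,Z_n)$ have independent components in $\mathscr X_p$. Given slacks $\eta_1,\dots,\eta_{n-1}\ge0$, set $Q_0=0$ and $Q_i=(Q_{i-1}+Z_i-\eta_i)^+$. Define
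\[
\Q(\mathbf Z)=\min_{\eta\ge0}\sum_{i<n}\big(\eta_i^p+\E Q_i^p\big).
\]
The minimum exists by continuity and coercivity. The increasing convex order $\icx$ is recalled in Appendix \ref{app:known}.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\theta>0$ and $Z_i\icx\theta Z_i'$ for all $i$, then $\Q(\mathbf Z)\le\theta^p\Q(\mathbf Z')$.
\item[(ii)] If the pairs $(Z_i,Z_i')$ are independent across $i$, then $\Q(\mathbf Z+\mathbf Z')\lesssim\Q(\mathbf Z)+\Q(\mathbf Z')$.
\item[(iii)] $\sum_{i<n}\E Z_i^p\lesssim\Q(\mathbf Z)\le\sum_{i<n}\|Z_i\|_\infty^p$.
\item[(iv)] For all slacks,
\[
\sum_{l<n}\E Q_l^p\ge\sum_{i<n}\sum_{l=i}^{n-1}\E\big((Z_i-\eta_i-\dots-\eta_l)^+\big)^p .
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:equiv}
Let $Y_i=X_i-\E X_i$ and
\[
\Phi(\mathbf X)=\sum_{i<n}\E|Y_i|^p+\Q(Y_1^+,\dots,Y_n^+).
\]
Then $V(\mathbf X)\asymp\Phi(\mathbf X)$. If $\Prb(X_i=0)\ge1/2$ for all $i$, then also $V(\mathbf X)\asymp\Q(\mathbf X)$.
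\end{lem}

If every slot has slack $\tau$, a large overrun $Z$ at depth $r$ delays about $\min(r,Z/\tau)$ jobs. This suggests the quantity
\[
H(Z;r,\tau)=\E\big[Z^p\min(r,Z/\tau)\big],\qquad r,\tau>0 .
\]
Directly from the definition,
\begin{equation}\label{eq:scale}
H(Z;r',\tau')\le\max(r'/r,\ \tau/\tau')\,H(Z;r,\tau).
\end{equation}

\begin{lem}\label{lem:upper}
If $0<\tau_1\le\dots\le\tau_{n-1}$, then
\[
\Q(\mathbf Z)\lesssim\sum_{i<n}\big(\tau_i^p+H(Z_i;r_i,\tau_i)\big).
\]
\end{lem}

\begin{lem}\label{lem:lower}
For every $\tau>0$ there is a set $\mathcal B$ of at most $\Q(\mathbf Z)/\tau^p$ positions such that
\[
\sum_{i<n,\ i\notin\mathcal B}H(Z_i;r_i,\tau)\lesssim\Q(\mathbf Z).
\]
\end{lem}

\section{The Best Ratio with $d$ Statistics}\label{sec:ratio}

The lower and upper bounds use the same scales. Put
\[
\lambda=n^{1/((4p+3)d-p)},\qquad R=\lambda^{p+1},\qquad G=\lambda^{2p+1},\qquad
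b_j=\lambda^{(4p+3)j-p}\quad(1\le j\le d).
\]
Here $R=n^\gamma$ is the ratio we are aiming for. We will use the identities
\begin{equation}\label{eq:ids}
\lambda G=R^2,\qquad b_1=R^3,\qquad b_{j+1}=GR^2b_j,\qquad b_d=n .
\end{equation}

\subsection{Lower bound}

We construct durations with $d+1$ kinds of overrun, whose sizes can be varied independently of each other.

\begin{exmp}\label{ex:family}
Suppose $\lambda\ge2$. Let $w_0=2$ and $w_j=b_j/\lambda=G^jR^{2j-1}$ for $1\le j\le d$. For $z=(z_0,\dots,z_d)\in[0,1]^{d+1}$ define
\[
A_0=R^{z_0-1},\qquad A_j=G^{j-1+z_j}\quad(1\le j\le d).
\]
For $0\le j\le d$, let $X_z$ equal $M_j=w_jA_j^{1/p}$ with probability $\pi_j=w_j^{-p-1}$. Let $X_z=0$ otherwise.

The probabilities do not depend on $z$. Moreover $\Prb(X_z=0)\ge1/2$ and $0<M_0<\dots<M_d$. Since $\pi_jM_j^p=A_j/w_j$,
\begin{equation}\label{eq:Hz}
\E X_z^p=\sum_{j=0}^d\frac{A_j}{w_j},\qquad
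H(X_z;r,\tau)=\sum_{j=0}^dA_j\min\Big(\frac r{w_j},\frac{A_j^{1/p}}\tau\Big).
\end{equation}
For $j\ge1$ we have $A_j/w_j\le R^{1-2j}$. Summing a geometric series and using \eqref{eq:ids} gives
\begin{equation}\label{eq:tail}
\sum_{j\ge1}\frac{A_j}{w_j}\le\frac2R,\qquad
b_k\sum_{j>k}\frac{A_j}{w_j}\le2G^{k-1}\quad(1\le k\le d).
\end{equation}
\end{exmp}

\begin{prop}\label{prop:lower}
For all $n\ge2$ and $d\ge1$, $\rho(n,d)\gtrsim R$.
\end{prop}

\begin{proof}
If $\lambda<2$, the claim follows from $\rho(n,d)\ge1$. Assume $\lambda\ge2$ and fix a policy with index $I$. The map $z\mapsto I(X_z)$ is continuous. By Theorem \ref{thm:bu}, some $z$ on the boundary of the cube has $I(X_z)=I(X_{\mathbf 1-z})$. After exchanging $z$ and $\mathbf 1-z$ if necessary, $z_k=1$ for some $k$.

Write $X=X_z$ and $X'=X_{\mathbf 1-z}$, and mark the parameters of $X'$ with primes. Our instances consist of copies of $X$, copies of $X'$, and jobs of duration zero. By Lemma \ref{lem:equiv} we may measure costs by $\Q$.

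\emph{Case $k=0$.} Take $n-2$ zero jobs, and assign $X$ and $X'$ to the other two labels at random. Serve the zero jobs, then $X'$, then $X$. With zero slacks, \eqref{eq:Hz} and \eqref{eq:tail} bound the cost by $\E (X')^p\le3/R$. The input of the policy does not depend on the assignment, so with probability at least $1/2$ it does not put $X$ last. By Lemma \ref{lem:basic}(iii) its cost is then $\gtrsim\E X^p\ge1/2$. Its ratio is therefore $\gtrsim R$ on one of the two assignments.

\emph{Case $k\ge1$.} Put $b=\lfloor b_k\rfloor$, $m=\lfloor b_k/R\rfloor$ and $F=G^{k-1}$. Take $n-b$ zero jobs. Assign $X$ to a uniformly random set of $m$ of the other $b$ labels, and $X'$ to the rest.

We first bound the optimum. Serve the zero jobs, then the copies of $X'$, then the copies of $X$. The zero jobs cost nothing with zero slack. To the other jobs we apply Lemma \ref{lem:upper}, with $\tau^p=F$ for $X'$ and $\tau^p=RF$ for $X$. For both types, the terms $j<k$ of $H$ in \eqref{eq:Hz} sum to at most $\sum_{j<k}G^j\le2F$. The terms $j>k$ sum to at most $2F$ by \eqref{eq:tail}. For $X'$, the term $j=k$ is at most $A_k'=F$. A copy of $X$ has depth at most $b_k/R$, so its term $j=k$ is at most
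\[
\frac{b_k}R\cdot\frac{G^k}{w_k}=\frac{\lambda G}{R}F=RF .
\]
Hence the optimal cost is $\lesssim bF+mRF\le2b_kF$.

Now consider any sequence, and let $P$ be the set of positions of the copies of $X$. We claim that its cost satisfies
\begin{equation}\label{eq:dilute}
\Q\ge\pi_k(M_k/2)^p\sum_{i\in P}\min(r_i,b).
\end{equation}
Since $\pi_k=R/b_k^{p+1}$, the right side is at most $(M_k/2)^pb_k^{1-p}$. Let $\eta$ be the optimal slacks. If $\sum_i\eta_i^p\ge(M_k/2)^pb_k^{1-p}$, the claim holds. Otherwise H\"older's inequality shows that any $b$ or fewer slacks sum to less than $M_k/2$. In Lemma \ref{lem:basic}(iv), each $i\in P$ then has $\min(r_i,b)$ terms that are at least $\pi_k(M_k/2)^p$. This proves \eqref{eq:dilute}.

The permutation chosen by the policy is independent of the assignment. Given the permutation, $P$ is a uniformly random $m$-subset of $b$ positions, which have distinct depths. The sum in \eqref{eq:dilute} thus has expectation at least $m(b-1)/2\gtrsim b_k^2/R$. Also $\pi_kM_k^p=G^k/w_k=R^2F/b_k$. So for some assignment the expected cost of the policy is $\gtrsim R\,b_kF$, which is $\gtrsim R$ times the optimum.
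\end{proof}

\subsection{A matching policy}

For $X\in\mathscr X_p$, $Y=X-\E X$ and $a\ge1$, define
\[
K(X;a)=\E|Y|^p+\inf_{\tau>0}\big\{\tau^p+H(Y^+;a,\tau)\big\}.
\]
The function $y\mapsto y^p\min(a,y/\tau)$ is Lipschitz on bounded subsets of $[0,\infty)$, uniformly in $\tau$. Hence $K(\cdot\,;a)$ is continuous in the sense of Definition \ref{def:index}.

\begin{defn}
Let $a_j=b_j/R^2$ and $I_j(X)=K(X;a_j)$ for $1\le j\le d$. The \emph{greedy policy} fills the sequence from the back. For $r=0,1,\dots,n-1$, it places at depth $r$ a remaining job with the largest $I_j$. Here $j$ is the least integer with $2r<b_j$, or $j=d$ if there is none.
\end{defn}

\begin{prop}\label{prop:upper}
If $d=1$ or $R\ge2$, the greedy policy has ratio $\lesssim dR$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:equiv} we may measure costs by $\Phi$. Fix a sequence minimizing $\Phi$, and call it the reference sequence. If its cost is zero, at most one job is non-constant. The policy puts that job last and also has cost zero. Otherwise we rescale time so that the reference cost is $1$. This is harmless because $\Phi$ and $K$ are homogeneous of degree $p$.

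We write $r^*$ for the depth of a job in the reference sequence. The job that the policy puts at depth $r$ is $X_{[r]}$, and $Y_{[r]}=X_{[r]}-\E X_{[r]}$.

\emph{Step 1: few jobs have a large index.} We show that, for $a\ge1$ and an integer $m\ge1$, all but at most $m$ jobs satisfy
\begin{equation}\label{eq:rank}
K(X;a)\lesssim\frac{\max(1,a/m)}m .
\end{equation}
Let $\tau^p=4/m$. Discard the jobs with $r^*<m/4$, of which there are at most $\lceil m/4\rceil$. Discard also the set given by Lemma \ref{lem:lower} for the reference sequence, which has at most $\lfloor m/4\rfloor$ jobs. Over the remaining jobs, the sum of $\E|Y|^p+H(Y^+;r^*,\tau)$ is $\lesssim1$. After discarding at most $\lfloor m/4\rfloor$ more jobs, each summand is $\lesssim1/m$. At most $m$ jobs have been discarded. For each of the others, \eqref{eq:scale} gives $H(Y^+;a,\tau)\le\max(1,4a/m)H(Y^+;r^*,\tau)$, and \eqref{eq:rank} follows.

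\emph{Step 2: the index at depth $r$.} Let $1\le r<n$, and let $j$ be least with $r<b_j$. We claim that at least $r/4$ smaller depths were filled using $I_j$.

For $j=1$, use the integers in $[0,\min(r,b_1/2))$. For $j\ge2$, use the integers in $[b_{j-1}/2,\min(r,b_j/2))$. In this case $R\ge2$, so $r\ge b_{j-1}\ge8$ and $b_j\ge8b_{j-1}$. The interval has length at least $7r/16$ and contains at least $7r/16-1\ge r/4$ integers.

The jobs at those depths have $I_j$ at least as large as $I_j(X_{[r]})$. Step 1 with $m=\lceil r/4\rceil$ therefore gives, for a suitable constant $C$,
\[
K(X_{[r]};a_j)<\xi_r:=C\,\frac{\max(1,a_j/r)}r .
\]
So some $t<\xi_r^{1/p}$ has $H(Y_{[r]}^+;a_j,t)<\xi_r$. By \eqref{eq:scale}, for every $\tau>0$,
\begin{equation}\label{eq:point}
H(Y_{[r]}^+;r,\tau)\le\xi_r\max\big(r/a_j,\ \xi_r^{1/p}/\tau\big).
\end{equation}

\emph{Step 3: the slacks.} By \eqref{eq:ids}, $a_1=R$ and $a_j=Gb_{j-1}$ for $j\ge2$. Define $\phi:[1,n]\to[1,R]$ by
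\[
\phi(r)=\begin{cases}
a_1/r, & 1\le r\le a_1,\\
(r/a_j)^{1/2}, & a_j\le r\le b_j,\\
(a_j/r)^{(p+1)/(2p+1)}, & b_{j-1}\le r\le a_j,\quad j\ge2 .
\end{cases}
\]
This function is continuous, with $\phi(a_j)=1$ and $\phi(b_j)=R$. It changes by a factor of at most $2$ on any interval $[u,2u]$, and $\phi(r)/r$ is decreasing. Each of its $2d-1$ pieces contributes at most $2R$ to $\int_1^n\phi(r)\,dr/r$. Setting $\tau(r)=(\phi(r)/r)^{1/p}$, we obtain
\begin{equation}\label{eq:sumtau}
\int_1^n\frac{\phi(r)}r\,dr\le4dR,\qquad\sum_{r=1}^{n-1}\tau(r)^p\le5dR .
\end{equation}

Let $h_r=H(Y_{[r]}^+;r,\tau(r))$. We claim that
\begin{equation}\label{eq:h}
h_r\lesssim\phi(r)/r\quad(r<a_1),\qquad\qquad h_r\lesssim\phi(r)^2/r\quad(r\ge a_1).
\end{equation}
Apply \eqref{eq:point} in three cases. If $r<a_1$, then $\xi_r=C\tau(r)^p$, and the first bound follows. If $a_j\le r<b_j$, then $\xi_r=C/r\le C\tau(r)^p$ and $r/a_j=\phi(r)^2$, which gives the second. If $b_{j-1}\le r<a_j$, then
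\[
h_r\lesssim\frac1r\max\Big(1,\ (a_j/r)^{(p+1)/p}\phi(r)^{-1/p}\Big)=\frac{\phi(r)^2}r .
\]

\emph{Step 4: summing over depths.} Split the depths $r\ge a_1$ into blocks $u\le r<\min(2u,n)$, where $u=a_1,2a_1,4a_1,\dots$ and $u<n$. Fix a block, and note that $u\ge R\ge\phi(u)$.

Call a job exceptional if $r^*<u/\phi(u)$, or if it lies in the set given by Lemma \ref{lem:lower} for the reference sequence and $\tau=\tau(u)$. There are at most $3u/\phi(u)$ exceptional jobs. By \eqref{eq:h}, they contribute $\lesssim\phi(u)$ to the sum of $h_r$ over the block. For any other job of the block, \eqref{eq:scale} gives
\[
h_r\lesssim\phi(u)\,H(Y_{[r]}^+;r^*,\tau(u)).
\]
By Lemma \ref{lem:lower}, these jobs also contribute $\lesssim\phi(u)$ in total.

For every block but the last, $\phi(u)\lesssim\int_u^{2u}\phi(r)\,dr/r$. For the last, $\phi(u)\le R$. Together with \eqref{eq:sumtau} and the first bound in \eqref{eq:h}, this gives $\sum_{r=1}^{n-1}h_r\lesssim dR$. Since $\tau(r)$ decreases with depth, Lemma \ref{lem:upper} applies. The $\Q$-term of $\Phi$ for the greedy sequence is thus $\lesssim dR$.

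It remains to bound $\sum_{r\ge1}\E|Y_{[r]}|^p$. The jobs with $r^*\ge1$ contribute at most $1$. If the job with $r^*=0$ is not placed last by the policy, its $I_1$ is at most the second largest value of $I_1$. By Step 1 with $m=1$, it then has $\E|Y|^p\le I_1\lesssim a_1=R$.
\end{proof}

Together the two propositions determine the best ratio.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:g} there are $c,C>0$, depending only on $p,c_1,c_2$, such that for all $n\ge2$ and $d\ge1$,
\[
c\,n^{\gamma(d)}\le\rho(n,d)\le Cd\,n^{\gamma(d)},\qquad\gamma(d)=\frac{p+1}{(4p+3)d-p}.
\]
In particular, for fixed $d$, $\rho(n,d)=\Theta(n^{2/(7d-1)})$ for the $l_1$-type objective with fixed $\alpha,\beta$, and $\rho(n,d)=\Theta(n^{3/(11d-2)})$ for the $l_2$-type objective.
\end{thm}

\begin{proof}
By Propositions \ref{prop:lower} and \ref{prop:upper}, only the upper bound for $d\ge2$ and $n^{\gamma(d)}<2$ remains. Let $d'<d$ be the largest integer such that $d'=1$ or $n^{\gamma(d')}\ge2$. Since $\gamma(d')<3\gamma(d'+1)$, we have $n^{\gamma(d')}<8$. The greedy policy with $d'$ statistics then has ratio $\lesssim d$.
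\end{proof}

\subsection{Bounded ratios}

Because of the factor $d$, Theorem \ref{thm:main} does not give a bounded ratio for any choice of $d$. An index built from quantiles does.

\begin{thm}\label{thm:log}
Under Assumption \ref{as:g}, $\rho(n,d)\lesssim n^{2p(p+1)/(d-2)}$ for all $n\ge2$ and $d\ge3$. Consequently, for positive integers $d_n$, the sequence $\rho(n,d_n)$ is bounded if and only if $d_n=\Omega(\log n)$.
\end{thm}

\begin{proof}
Let $J=d-2$ and $\theta=n^{(p+1)/J}$. For a job $X$ put $Y=X-\E X$, $Z=Y^+$ and
\[
q_j=\min\{t\ge0:\Prb(Z>t)\le\theta^{-j}\},\qquad T=(Z-q_J)^+ .
\]
Then $I(X)=(q_1,\dots,q_J,\E|Y|^p,\E T^p)$ is a $d$-index. We show that
\begin{equation}\label{eq:compare}
I(X_i)=I(X_i')\text{ for all }i\quad\Longrightarrow\quad\Phi(\mathbf X)\lesssim\theta^p\Phi(\mathbf X').
\end{equation}
The moment terms of the two sides agree. For the $\Q$-term, write $Z=\min(Z,q_1)+B+T$ with $B=(\min(Z,q_J)-q_1)^+$. By Lemma \ref{lem:basic}(ii) we may treat the three parts separately.

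First, $\Prb(Z>t)>1/\theta$ for $0\le t<q_1$, so $q_1^p\le\theta\,\E|Y|^p$. By Lemma \ref{lem:basic}(iii), the first part contributes at most $\theta\,\Phi(\mathbf X')$.

Second, let $t\ge0$. If $q_j\le q_1+t<q_{j+1}$, then
\[
\Prb(B>t)\le\theta^{-j}<\theta\,\Prb(Z'>q_1+t)\le\theta\,\Prb(Z'>t).
\]
If $q_1+t\ge q_J$, then $\Prb(B>t)=0$. Integrating gives $\E(B-t)^+\le\theta\,\E(Z'-t)^+\le\E(\theta Z'-t)^+$ for $t\ge0$. Both variables are nonnegative, so $B\icx\theta Z'$. By Lemma \ref{lem:basic}(i), the second part contributes at most $\theta^p\Q(\mathbf Z')$.

Third, Lemma \ref{lem:upper} with a common $\tau_i\to0$ gives $\Q(\mathbf T)\lesssim\sum_{i<n}r_i\E T_i^p=\sum_{i<n}r_i\E(T_i')^p$. Let $S$ be the sum of the optimal slacks for $\mathbf Z'$. H\"older's inequality gives $S^p\le n^{p-1}\Q(\mathbf Z')$. We have $T_i'\le(Z_i'-S)^++S\,\mathbf 1\{T_i'>0\}$ and $\Prb(T_i'>0)\le n^{-p-1}$. Lemma \ref{lem:basic}(iv) now yields
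\[
\sum_{i<n}r_i\E(T_i')^p\lesssim\sum_{i<n}r_i\E\big((Z_i'-S)^+\big)^p+n^{1-p}S^p\le2\Q(\mathbf Z').
\]
This proves \eqref{eq:compare}.

Fix one representative distribution for each value of $I$. The policy replaces each job by its representative and returns an optimal permutation of the resulting instance. Using Lemma \ref{lem:equiv} and \eqref{eq:compare} once in each direction, its ratio is $\lesssim\theta^{2p}$. This proves the bound, and with it the sufficiency of $d_n=\Omega(\log n)$. Necessity follows from Theorem \ref{thm:main}, since $\gamma(d)\ge1/(4d)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The non-indexability found in \cite{JJ} persists for any finite number of continuous statistics and any rule for using them. For penalties of order $|t|^p$ and fixed $d$, the unavoidable worst-case loss is a power of $n$. We found its exponent, and a greedy policy that attains it. A bounded loss requires on the order of $\log n$ statistics, and that many are enough.

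These are worst-case statements. We have not optimized the constants, and the hard instances contain rare and very long durations. The results therefore do not decide whether the problem is indexable for exponential durations, a question raised in \cite{JJ}. We also do not know whether the factor $d$ in Theorem \ref{thm:main} can be removed for all $d$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
Unrolling the recursion gives
\begin{equation}\label{eq:lindley}
Q_l=\max_{0\le j\le l}\ \sum_{i=j+1}^l(Z_i-\eta_i).
\end{equation}

(i) The function $Q_l^p$ is increasing and convex in each $Z_i$. Apply Proposition \ref{prop:icx} to one coordinate at a time, and use $\Q(\theta\mathbf Z')=\theta^p\Q(\mathbf Z')$.

(ii) Add the optimal slacks of the two vectors. The right side of \eqref{eq:lindley} is subadditive in $(\mathbf Z,\eta)$.

(iii) The first inequality follows from $Z_i\le Q_i+\eta_i$. For the second, take $\eta_i=\|Z_i\|_\infty$ when these are all finite.

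(iv) We claim that $Q_l\ge\sum_{i\le l}(Z_i-\eta_i-\dots-\eta_l)^+$. Suppose some term is positive, and let $i_0$ be the first such index. By \eqref{eq:lindley},
\[
Q_l\ge(Z_{i_0}-\eta_{i_0}-\dots-\eta_l)+\sum_{i_0<i\le l}Z_i,
\]
which implies the claim. Now use $(\sum x_i)^p\ge\sum x_i^p$ for $x_i\ge0$, take expectations and sum over $l$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:equiv}}]
For a schedule $\mathbf s$ and $i<n$, put $\delta_i=s_{i+1}-s_i-\E X_i$, $D_i=E_i-s_{i+1}$ and $W_i=D_i^+$, with $W_0=0$. Then
\[
D_i=W_{i-1}+Y_i-\delta_i,
\]
and the cost of $\mathbf s$ is $\asymp S:=\sum_{i<n}\E|D_i|^p$.

To prove $V\lesssim\Phi$, take $\delta=\eta$, the optimal slacks for $(Y_i^+)$. This schedule is feasible. By induction $W_i\le Q_i$, and $(-D_i)^+\le|Y_i|+\eta_i$. Hence $S\lesssim\Phi$.

Conversely, take any schedule. By independence $Y_i=\E[D_i\mid X_i]-\E D_i$, so $\|Y_i\|_p\le2\|D_i\|_p$. Also $\delta_i=\E W_{i-1}-\E D_i$. The slacks $\eta_i=\delta_i^++\E Y_i^+$ therefore satisfy $\sum_i\eta_i^p\lesssim S$.

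Every $Y$ with mean zero satisfies $Y^+\icx Y+\E Y^+$. Indeed, for $t\ge0$ we have $(Y^+-t)^+=(Y-t)^+$. For $t<0$ we have $\E(Y^+-t)^+=\E Y^+-t\le\E(Y+\E Y^+-t)^+$. Thus $Y_i^+-\eta_i\icx Y_i-\delta_i$. Since $W_l$ is given by \eqref{eq:lindley} with increments $Y_i-\delta_i$, we get $\E Q_l^p\le\E W_l^p$. Hence $\Phi\lesssim S$.

Finally, suppose $\Prb(X_i=0)\ge1/2$ for all $i$. Then $\E X_i\le2\E|Y_i|$. Since $X_i\le Y_i^++\E X_i$, parts (i)--(iii) of Lemma \ref{lem:basic} give $\Q(\mathbf X)\lesssim\Phi$. Since $Y_i^+\le X_i$ and $\E|Y_i|^p\le2^p\E X_i^p$, parts (i) and (iii) give $\Phi\lesssim\Q(\mathbf X)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:upper}}]
We prove two bounds:
\begin{align}
\Q(\mathbf Z)&\lesssim\sum_{i<n}\big(\tau_i^p+\E Z_i^{p+1}/\tau_i\big)&&\text{for bounded }\mathbf Z,\label{eq:light}\\
\Q(\mathbf Z)&\lesssim\sum_{i<n}r_i\,\E Z_i^p&&\text{for all }\mathbf Z.\label{eq:heavy}
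\end{align}
The lemma then follows from Lemma \ref{lem:basic}(ii), by applying \eqref{eq:light} to $Z_i\mathbf 1\{Z_i\le r_i\tau_i\}$ and \eqref{eq:heavy} to $Z_i\mathbf 1\{Z_i>r_i\tau_i\}$.

Put $\mu_i=\E Z_i$ for $i<n$, and $\mu_n=0$. If $Q_i>0$, then $Q_i+\eta_i=Q_{i-1}+Z_i$. For $1<q\le p+1$, convexity and the mean value theorem give
\[
Q_i^q+q\eta_iQ_i^{q-1}\le(Q_{i-1}+Z_i)^q\le Q_{i-1}^q+q2^p\big(Q_{i-1}^{q-1}Z_i+Z_i^q\big).
\]
This also holds when $Q_i=0$. By independence,
\begin{equation}\label{eq:drift}
\tfrac1q\big(\E Q_i^q-\E Q_{i-1}^q\big)+\eta_i\,\E Q_i^{q-1}\le2^p\big(\mu_i\,\E Q_{i-1}^{q-1}+\E Z_i^q\big)
\end{equation}
whenever the $q$th moments are finite.

For \eqref{eq:light}, take $q=p+1$ and $\eta_i=\tau_i+2^p\mu_{i+1}$. Divide \eqref{eq:drift} by $\tau_i$ and sum over $i$. Since $1/\tau_i$ is nonincreasing and $Q_0=0$, summation by parts shows that the first terms have a nonnegative sum. For the same reason, the term $2^p\mu_{i+1}\E Q_i^p/\tau_i$ on the left is at least the term $2^p\mu_{i+1}\E Q_i^p/\tau_{i+1}$ on the right, for each $i<n-1$. What remains is
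\[
\sum_{i<n}\E Q_i^p\le2^p\sum_{i<n}\E Z_i^{p+1}/\tau_i .
\]
The cost of the slacks is bounded using $\mu_i^p\le\E Z_i^p\le\tau_i^p+\E Z_i^{p+1}/\tau_i$.

For \eqref{eq:heavy} with $p=1$, take $\eta=0$. For $p>1$, take $q=p$ and $\eta_i=2^p\mu_{i+1}$. Summing \eqref{eq:drift} over $i\le l$ gives $\E Q_l^p\le p2^p\sum_{i\le l}\E Z_i^p$. Sum this over $l<n$, and use $\mu_i^p\le r_i\E Z_i^p$ for the slacks.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lower}}]
Let $\eta$ be the optimal slacks. Let $\mathcal B$ be the set of $i<n$ such that $\eta_i+\dots+\eta_l>(l-i+1)\tau$ for some $l$ with $i\le l<n$. Choose such an interval $[i,l]$ for the first element of $\mathcal B$, then for the first element beyond $l$, and so on. The chosen intervals are disjoint and cover $\mathcal B$. On each of them, the average of $\eta_j^p$ exceeds $\tau^p$ by Jensen's inequality. Hence $|\mathcal B|\,\tau^p\le\sum_j\eta_j^p\le\Q(\mathbf Z)$.

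For $x\ge0$ and an integer $r\ge1$,
\[
x^p\min(r,x/\tau)\le2x^p+2^{p+2}\sum_{j=1}^r\big((x-j\tau)^+\big)^p .
\]
This is clear if $x<2\tau$. Otherwise at least $\min(r,\lfloor x/(2\tau)\rfloor)\ge\frac14\min(r,x/\tau)$ terms of the sum are at least $(x/2)^p$. So for $i\notin\mathcal B$,
\[
H(Z_i;r_i,\tau)\le2\E Z_i^p+2^{p+2}\sum_{l=i}^{n-1}\E\big((Z_i-\eta_i-\dots-\eta_l)^+\big)^p .
\]
Sum over $i\notin\mathcal B$ and apply parts (iii) and (iv) of Lemma \ref{lem:basic}.
\end{proof}

\section{Known Results Used in the Proofs}\label{app:known}

\begin{thm}[Borsuk--Ulam; see \cite{Mat}, Section 2.1]\label{thm:bu}
Let $f$ be a continuous map from the boundary of a cube in $\mathbb R^{d+1}$ to $\mathbb R^d$. Then $f$ takes the same value at two boundary points that are symmetric about the center of the cube.
\end{thm}

This is the usual statement for the sphere, transferred by radial projection.

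For integrable $U$ and $U'$, we write $U\icx U'$ if $\E(U-t)^+\le\E(U'-t)^+$ for all real $t$.

\begin{prop}[\cite{SS}, Section 4.A]\label{prop:icx}
If $U\icx U'$, then $\E f(U)\le\E f(U')$ for every increasing convex function $f$ for which the expectations exist.
\end{prop}

\end{document}
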